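# The Shape of the Breakdown Frontier for Violations of the Monotonicity Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noack (2021) measures violations of monotonicity in the local average treatment effect model by the share of defiers and by the Kolmogorov–Smirnov distance between the outcome distributions of compliers and defiers. Her breakdown frontier gives, for each share, the distance needed to overturn a conclusion about the average effect for compliers. We ask which curves can be such frontiers when outcomes are bounded. The frontier multiplied by the shares of defiers and of compliers is always convex. Our main result is a converse. On a compact interval of interior defier shares, every positive curve for which this product has a continuous, strictly positive second derivative is, after a vertical rescaling, exactly the frontier of a population without defiers. No rescaling is needed under explicit bounds on the level and slope of the product, and the constant in the slope bound cannot be raised. Up to scale and uniform approximation, convexity of the product is therefore the only restriction on the shape of the frontier. For small enough shares and distances, the shares in a given interval at which a conclusion is robust can form an arbitrary closed set.

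## 1. INTRODUCTION

With a binary instrument and a binary treatment, the Wald estimand is the average effect for compliers if the instrument is independent, relevant and monotone (Imbens and Angrist, 1994). Monotonicity excludes defiers, and it is often open to doubt. In the same-sex design of Angrist and Evans (1998), for instance, parents who want two sons may respond to the instrument in the unintended direction.

Noack (2021) proposes a sensitivity analysis for this situation. It has two parameters, the share of defiers and the Kolmogorov–Smirnov (KS) distance between the outcome distributions of compliers and defiers. She derives sharp bounds for every pair of parameters and summarizes them by a *breakdown frontier*, which separates the pairs that support an empirical conclusion from those that do not.

These bounds cannot be tightened, but little is known about the curve they produce. In her simplified illustration the frontier is a hyperbola. She notes that the sharp frontier need not be decreasing. For binary outcomes she splits it into monotone pieces, which she uses to extend confidence bands from a grid to all defier shares. For general outcomes the frontier is defined through nested suprema and infima, and no shape restriction is given. It is thus unclear what robustness at some defier shares implies about robustness at others.

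In this paper, we determine how much can be said about the shape of the frontier. The analysis has three steps.

First, we show that the frontier, multiplied by the shares of defiers and of compliers, is a convex function of the share of defiers. This holds for any bounded outcome.

Second, we show that no further restriction on shape is available, up to vertical scale and uniform approximation on compact intervals of interior shares. We take any positive curve whose product with the two shares has a continuous, positive second derivative and obeys explicit bounds on its level and slope. We then construct a population that has exactly this frontier on the interval. The population has the prescribed take-up rates and contains no defiers. Even when monotonicity is true, a conclusion can therefore switch between robust and nonrobust infinitely often as the assumed share of defiers grows.

Third, we show that the slope bound is not an artifact of the construction. If its constant is raised by any amount, the result becomes false.

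Section 2 presents the model and an illustration. Section 3 establishes convexity, and Section 4 contains the converse and its limits. Section 5 considers quantile effects and covariates, and Section 6 concludes. Proofs are in the appendix.

**Literature.** The closest work is Noack (2021), whose model and sensitivity parameters we adopt. All references are to the June 2021 version. Our Lemma 2 is a special case of her Theorem 1 in different variables. The bias caused by defiers was derived by Angrist, Imbens and Rubin (1996), and de Chaisemartin (2017) gives conditions under which the Wald estimand keeps a causal meaning. The decomposition into compliance types behind Lemma 1 is standard; see Richardson and Robins (2010) and Kitagawa (2015, 2021). Clearing denominators to make a fractional problem linear goes back to Charnes and Cooper (1962).

Breakdown analysis was developed by Horowitz and Manski (1995), Kline and Santos (2013) and Masten and Poirier (2020). Among recent papers, Picchetti (2026) derives frontiers for binary outcomes under joint violations of monotonicity and independence. Duarte (2026) computes sharp sensitivity curves in discrete models, and Diegert, Masten and Poirier (2026) relax exclusion and exogeneity without imposing monotonicity. These papers go from a given distribution to its bounds or frontier. We solve the inverse problem for Noack's model, and we know of no earlier statement of the convexity property or of its converse.

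## 2. SETUP

**2.1. Model.** We observe the distribution of $(Y,D,Z)$, where $D$ and $Z$ are binary, $D=D_Z$ and $Y=Y_D$. Units are compliers (CO), defiers (DF), always takers or never takers according to $(D_0,D_1)$. Let
$$\pi_\Delta=\mathbb P(D=1|Z=1)-\mathbb P(D=1|Z=0).$$

**Assumption 1.** $(Y_0,Y_1,D_0,D_1)$ is independent of $Z$, $\pi_\Delta>0$, and outcomes are bounded.

Assumption 1 is maintained throughout. A data generating process (DGP) is *compatible* if it satisfies this assumption and reproduces the observed distribution. If it has a share $p$ of defiers, its share of compliers is $p+\pi_\Delta$, and
$$p\le\overline\pi=\min\{\mathbb P(D=1|Z=0),\ \mathbb P(D=0|Z=1)\}.$$

With $Q_{ds}(y)=\mathbb P(Y\le y,D=d|Z=s)$, define
$$R_d=Q_{d(1-d)},\qquad G_d=(Q_{dd}-R_d)/\pi_\Delta .$$
We use the same symbol for a signed measure and its distribution function. Each $G_d$ has total mass one, and the Wald estimand is $\beta^{IV}=\int y\,dG_1-\int y\,dG_0$.

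We say that the data show *no evidence of defiers* if $G_0$ and $G_1$ are nondecreasing. This is the testable implication studied by Kitagawa (2015). It holds in every population without defiers.

**2.2. The Breakdown Frontier.** The *heterogeneity* of a DGP with $p>0$ is
$$\max_{d\in\{0,1\}}\ \|F_{Y_d^{CO}}-F_{Y_d^{DF}}\|,$$
where $\|\cdot\|$ is the supremum norm. The *sensitivity region* consists of the pairs of defier share and heterogeneity of all compatible DGPs. Its lower boundary is denoted by $\underline\delta(p)$.

Consider the conclusion $\Delta_{CO}\ge\mu$, where $\Delta_{CO}$ is the average effect for compliers. A pair $(p,\delta)$ in the sensitivity region is *robust* if the conclusion holds in every compatible DGP with share $p$ and heterogeneity at most $\delta$. The breakdown frontier is the function
$$BP(p)=\inf\{\delta:\ \text{some compatible DGP with share } p \text{ and heterogeneity at most }\delta\text{ has }\Delta_{CO}<\mu\},$$
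with $\inf\emptyset=\infty$.

We call the frontier *proper* on an interval if $\underline\delta<BP<\infty$ there. In that case it separates robust from nonrobust pairs, and it coincides with the breakdown point in Section 5.2 of Noack (2021).

**2.3. Illustration.** Consider a population without defiers in which every untreated outcome equals 4. Compliers have share $0.06$ and treated outcome 5. Always takers have treated outcomes 0, 4 and 5, with population shares $0.02$, $0.175$ and $0.175$. The Wald estimand is 1, and the conclusion is $\Delta_{CO}\ge0$.

Suppose a researcher entertains a share $p\in[0.02,0.175]$ of defiers, and let $h\le p$ be the mass of defiers with treated outcome below 5. To reproduce the data, the same mass of compliers must have these outcomes. The heterogeneity is then $h/p-h/(p+0.06)$, and the smallest possible complier effect is
$$1-\frac{h+4\min\{h,0.02\}}{p+0.06}.$$
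Hence
$$BP(p)=\frac{0.06}{p(p+0.06)}\,\max\Big\{\frac{p+0.06}{5},\ p-0.02\Big\}.$$

At $p=0.02,\,0.04,\,0.06,\,0.10$, the frontier equals $0.6,\,0.3,\,1/3,\,0.3$. With $\delta=0.32$, the conclusion is in turn robust, nonrobust, robust and nonrobust. The frontier is neither monotone nor convex, but the maximum in its formula is convex.

## 3. CONVEXITY

Heterogeneity and the complier effect are both nonlinear in the share of defiers. We remove the nonlinearity by working with unnormalized distributions.

Let $\nu_d(y)=\mathbb P(Y_d\le y,\ DF)$. Call a pair of measures $(\nu_0,\nu_1)$ *admissible for $p$* if both have mass $p$ and, as measures,
$$0\le\nu_d\le R_d,\qquad \nu_d+\pi_\Delta G_d\ge0. \tag{1}$$
Define
$$u_d=\nu_d-pG_d,\qquad H(p,\delta)=\frac{p(p+\pi_\Delta)}{\pi_\Delta}\,\delta,\qquad b=\beta^{IV}-\mu .$$

**Lemma 1.** *Let $p>0$. A pair $(\nu_0,\nu_1)$ arises from a compatible DGP with share $p$ if and only if it is admissible for $p$. The DGP has heterogeneity $\delta$ if and only if*
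$$\max_d\|u_d\|=H(p,\delta), \tag{2}$$
*and it violates the conclusion if and only if*
$$\int (u_1-u_0)\,dy>b\,(p+\pi_\Delta). \tag{3}$$

The lemma suggests measuring the frontier on the scale of $H$. We define the *weighted frontier*
$$\Psi(p)=H(p,BP(p)).$$
Up to the constant $\pi_\Delta$, it is the frontier multiplied by the shares of defiers and compliers.

**Theorem 1.** *Suppose Assumption 1 holds.*

1. *The function $\Psi:(0,\overline\pi]\to[0,\infty]$ is convex.*
2. *If $\beta^{IV}>\mu$, then $\Psi>0$.*
3. *If the data show no evidence of defiers, then $\Psi(p)\le p$ wherever $\Psi(p)$ is finite.*

**Remark 1.** The shares at which the conclusion can be overturned form an interval, and $BP$ is locally Lipschitz in its interior. The sets $\{p: p\,BP(p)\le t\}$ are intervals as well, because each is a set on which $\Psi$ lies below an affine function.

**Remark 2.** Theorem 1 allows one to pass from a grid to all defier shares, whether the outcome is discrete or continuous. If $p_1<p_2<p$ and $\Psi(p_1),\Psi(p_2)$ are finite, then
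$$\Psi(p)\ge\Psi(p_2)+\frac{p-p_2}{p_2-p_1}\big(\Psi(p_2)-\Psi(p_1)\big).$$
The same line bounds $\Psi$ from below to the left of $p_1$, and from above between $p_1$ and $p_2$.

## 4. ATTAINABLE FRONTIERS

In this section, we fix the take-up rates $0<\mathbb P(D=1|Z=0)<\mathbb P(D=1|Z=1)<1$. This fixes $\pi_\Delta$ and $\overline\pi$.

**4.1. Preliminaries.** We first describe the least favorable defiers. Fix $d$, drop the subscript, and define
$$k_y(p)=\sup_{x\le y}\big\{p\,(G(y)-G(x))-(R(y)-R(x))\big\},$$
$$u^*(y)=\min\big\{p(1-G(y)),\ R(y)-pG(y),\ h-k_y(p)\big\}. \tag{4}$$

**Lemma 2.** *Let $G$ be nondecreasing, $p>0$ and $h\ge0$. Let $\mathcal U$ be the set of functions $u=\nu-pG$ such that $0\le\nu\le R$ as measures, $\nu$ has mass $p$, and $\|u\|\le h$. Then $u\le u^*$ for all $u\in\mathcal U$. Moreover, $u^*\in\mathcal U$ if $u^*\ge-h$ and $u^*(y)=0$ for all large $y$. These two conditions hold whenever $\mathcal U$ is nonempty.*

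By (3), the frontier is a level set of an integral of (4) over outcome values. Stretching the outcome axis changes the weights in this integral and leaves all KS distances unchanged.

Our construction exploits this freedom. We first choose $R$ as a function of $G$ so that, along the target curve, (4) switches at most once from its first term to its third. The switch occurs at a different defier share for each outcome value, and the term $k_y$ prevents a second switch. We then choose the spacing of the outcome values so that the concavity created by the switches exactly offsets the convexity of the target. This leads to a Volterra equation with a positive solution.

**4.2. Attainability Result.** We impose the following conditions on the target.

**Assumption 2.** $0<a<c$, and $\psi:[a,c]\to(0,\infty)$ is twice continuously differentiable with

1. (curvature) $\psi''>0$;
2. (level) $\psi(p)<p$ for all $p$, and $c+\max\psi<\overline\pi$;
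3. (slope) $\psi'(c)<1$.

The conditions $\psi''>0$ and $\psi(p)<p$ are strict forms of the necessary conditions in Theorem 1. There is no lower bound on the slope.

**Theorem 2.** *Suppose Assumption 2 holds. There is a population without defiers, with the given take-up rates, outcomes in $[0,1]$ and a positive complier effect, whose frontier for the conclusion $\Delta_{CO}\ge0$ is proper on $[a,c]$ and equals*
$$BP(p)=\frac{\pi_\Delta\,\psi(p)}{p(p+\pi_\Delta)}\qquad\text{for all }p\in[a,c].$$
*Moreover, let*
$$\eta=\tfrac13\min\{\min\psi,\ a-\psi(a),\ \overline\pi-c-\max\psi\}.$$
*Every pair $(p,\delta)$ with $p\in[a,c]$ and $|H(p,\delta)-\psi(p)|\le\eta$ lies in the sensitivity region, and it is robust if and only if $\delta\le BP(p)$.*

If $c<\overline\pi$, the level and slope conditions can always be met by multiplying $\psi$ by a small constant. This gives a characterization of the possible shapes.

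**Corollary 1.** *Let $0<a<c<\overline\pi$, and let $f$ be continuous and positive on $[a,c]$. For the given take-up rates, the following are equivalent.*

1. *The function $p(p+\pi_\Delta)f(p)$ is convex.*
2. *On $[a,c]$, $f$ is a uniform limit of positive multiples of breakdown frontiers.*
3. *On $[a,c]$, $f$ is a uniform limit of positive multiples of proper breakdown frontiers of populations without defiers.*

**Remark 3.** For downward-sloping curves, the rescaling costs at most a factor of two. Let $f$ be positive and nonincreasing, let $\psi(p)=H(p,f(p))$ have a continuous positive second derivative, and let $c\le\overline\pi/2$. Then $\psi'\le(2p+\pi_\Delta)f/\pi_\Delta$, so Assumption 2 holds whenever $f(p)<\pi_\Delta/(2p+\pi_\Delta)$. By Theorem 1, a finite frontier without evidence of defiers never exceeds $\pi_\Delta/(p+\pi_\Delta)$.

**4.3. Robust Region.** A constant curve satisfies the curvature condition strictly, and so do its small smooth perturbations. This has a strong consequence for horizontal sections of the robust region.

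**Corollary 2.** *Let $0<a<c\le\overline\pi/2$ and $0<\delta_0<\pi_\Delta/(2c+\pi_\Delta)$. For every closed set $K\subseteq[a,c]$, there is a population without defiers, with the given take-up rates, such that $[a,c]\times\{\delta_0\}$ lies in the sensitivity region and*
$$\{p\in[a,c]:\ (p,\delta_0)\text{ is robust for the conclusion }\Delta_{CO}\ge0\}=K.$$

The set $K$ may be a Cantor set. It may also be a researcher's grid, in which case the conclusion is robust at every share that was checked and at none in between.

The restrictions on $c$ and $\delta_0$ cover empirically relevant values. In Noack's application, $\pi_\Delta=0.06$ and $\overline\pi$ is about $0.37$, and she considers defier shares up to $0.05$. With $c=0.05$, the corollary applies to every $\delta_0<0.375$.

**Remark 4.** As in Noack (2021), $p$ is the exact share of defiers. A researcher who imposes only an upper bound on this share needs the running minimum of $BP$, which is monotone. That minimum can be attained between grid points, so a bound such as the one in Remark 2 is still required.

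**4.4. The Slope Condition.** The slope condition has no counterpart in Theorem 1, and one might expect it to be removable. In fact, its constant is the best possible.

**Theorem 3.** *For every $S>1$, there are an interval $[a,c]$ and a polynomial $\psi$ with the following two properties.*

1. *Assumption 2 holds with $\psi'(c)<S$ in place of $\psi'(c)<1$.*
2. *No data with the given take-up rates and without evidence of defiers have, for any $\mu$, a frontier that is proper on $[a,c]$ and satisfies $\Psi=\psi$ there.*

Theorem 3 does not say that every steep curve is unattainable. It says that once the slope may exceed one, curvature and level no longer suffice.

## 5. EXTENSIONS

**5.1. Other Norms and Treatment Effects.** The proof of Theorem 1(1) uses only that $\|\cdot\|$ is a norm and that (3) is linear. It therefore extends to weighted KS norms, to the total variation and 1-Wasserstein distances, and to average effects on any bounded transformation of the outcome.

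It does not extend to quantile effects. Let $Y$ be binary and $\pi_\Delta=0.1$, with $G_1(0)=0.45$ and $G_0(0)=0.6$. Let $R_1$ have masses $(0.055,0.395)$ and $R_0$ have masses $(0.225,0.225)$ on $(0,1)$. Consider the conclusion that treatment raises the lower median of compliers from 0 to 1.

By equation (5) in the appendix, the conclusion fails if and only if
$$u_1(0)\ge0.05(p+0.1)\qquad\text{or}\qquad -u_0(0)>0.1(p+0.1).$$
For $p\in[0.08,0.12]$, the nonnegative values of $u_1(0)$ allowed by (1) form the interval $[0,\,0.055-0.45p]$. Those of $-u_0(0)$ form $[0,\,0.6p]$. The second kind of failure is thus always possible, and the first is possible if and only if $p\le0.1$. The frontier equals $0.005/p$ up to $p=0.1$ and then jumps to $0.01/p$.

**5.2. Covariates.** Let $X$ be a covariate with finite support, and let Assumption 1 hold in each cell, with both instrument values occurring. Noack (2021, Appendix A.3) bounds the share of defiers in every cell by a common number. If one restricts the overall share instead, it matters how heterogeneity is measured.

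**Proposition 1.**

1. *If $p$ is the overall share of defiers and heterogeneity compares the marginal distributions of compliers and defiers, then $\Psi$ remains convex.*
2. *Suppose instead that the overall share is at most $1/8$, and that heterogeneity is at most $1/2$ within each cell that contains defiers. Given rational observed probabilities and a rational $\mu$, deciding whether $\Delta_{CO}\ge\mu$ in all such compatible DGPs is coNP-hard, even for a binary outcome.*

The hardness arises because the shares allowed in a cell at a fixed $\delta$ need not form an interval. It concerns exact computation and does not rule out good approximations.

## 6. CONCLUSION

For bounded outcomes, the breakdown frontier for the complier average effect becomes convex once it is multiplied by the shares of defiers and compliers. On compact intervals of interior shares, and up to vertical scale and uniform approximation, nothing more is true of its shape, even in populations that satisfy monotonicity. Interpolation across defier shares should therefore be carried out on the weighted frontier. We have not characterized exact attainability for curves outside Assumption 2, and Theorem 3 shows that any such characterization involves further conditions.

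## APPENDIX A. PROOFS OF MAIN RESULTS

**A.1. Proof of Lemma 1.** By independence, $R_d$ is the sum of $\nu_d$ and the outcome measure of the units with $D_0=D_1=d$. Likewise, $Q_{dd}$ is the sum of the latter measure and the outcome measure of compliers. These two measures therefore equal $R_d-\nu_d$ and $\nu_d+\pi_\Delta G_d$, which gives (1).

Conversely, (1) makes all these measures nonnegative, and the four implied shares sum to one. Choose the two unobserved marginal distributions arbitrarily, couple $Y_0$ and $Y_1$ independently within each type, and draw $Z$ independently. The resulting DGP is compatible.

Normalizing the measures gives
$$F_{Y_d^{DF}}=G_d+\frac{u_d}{p},\qquad F_{Y_d^{CO}}=G_d+\frac{u_d}{p+\pi_\Delta}. \tag{5}$$
Subtraction yields (2). Integration by parts yields
$$\Delta_{CO}=\beta^{IV}-\frac{1}{p+\pi_\Delta}\int(u_1-u_0)\,dy,$$
and hence (3). ∎

**A.2. Proof of Theorem 1.** By Lemma 1, $\Psi(p)$ is the infimum of $\max_d\|\nu_d-pG_d\|$ over the pairs that are admissible for $p$ and satisfy (3). The constraints define a convex set of triples $(p,\nu_0,\nu_1)$, and the objective is jointly convex. Partial minimization preserves convexity, which proves part 1.

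If the observed outcomes lie in an interval of length $L>0$, the left side of (3) is at most $2L\max_d\|u_d\|$. Thus $\Psi(p)\ge b(p+\pi_\Delta)/(2L)$, which proves part 2.

If $G_d$ is a distribution function, then $\|u_d\|=p\|F_{Y_d^{DF}}-G_d\|\le p$. This proves part 3. ∎

**A.3. Proof of Lemma 2.** Put
$$\nu^*(y)=pG(y)+u^*(y)=\min\Big\{p,\ R(y),\ \inf_{x\le y}\big[R(y)-R(x)+pG(x)+h\big]\Big\}.$$
If $\nu-pG\in\mathcal U$, then $\nu(y)\le\min\{p,R(y)\}$. For $x\le y$, we also have
$$\nu(y)\le\nu(x)+R(y)-R(x)\le pG(x)+h+R(y)-R(x).$$
Hence $\nu(y)\le\nu^*(y)$.

Next, $\nu^*$ is nondecreasing. When $y$ increases to $y'$, no existing term in its definition decreases. Each new term, with $y<x\le y'$, is at least $pG(y)+h\ge\nu^*(y)$.

The function
$$R(y)-\nu^*(y)=\max\Big\{R(y)-p,\ 0,\ \sup_{x\le y}[R(x)-pG(x)-h]\Big\}$$
is nondecreasing as well. So $\nu^*$ is the distribution function of a measure between $0$ and $R$.

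Since $k_y\ge0$, we have $u^*\le h$. The two stated conditions supply the lower bound and the total mass $p$. If some $u\in\mathcal U$ exists, both follow from $u\le u^*\le p(1-G)$. ∎

**A.4. Proof of Theorem 2.** Since $\psi'<1$, we have $p-\psi(p)\ge a-\psi(a)\ge3\eta$ on $[a,c]$. Choose $\kappa>0$ with $\kappa c\le\eta$ and $\psi'(c)+\kappa<1$.

*Part I: A family with single crossings.* For $t\in[0,1]$, let $\lambda(t)$ be the minimizer of $\psi(p)-(t-\kappa)p$ over $[a,c]$. The function $\lambda$ is continuous and nondecreasing. For $p\in(a,c)$, we have $\lambda(t)<p$ if and only if $t<\psi'(p)+\kappa$. Define
$$k(t,p)=\int_t^1(p-\lambda(z))^+\,dz,\qquad e(t,p)=\psi(p)-k(t,p)-tp .$$

Because $\psi'(p)+\kappa<1$, we have $\partial_pk=(\psi'(p)+\kappa-t)^+$. Thus $\psi-k(t,\cdot)$ equals $\psi$ up to $\lambda(t)$ and has slope $t-\kappa\ge-\kappa$ afterwards. It follows that
$$\psi(p)-k(t,p)\ge3\eta-\kappa c\ge2\eta . \tag{6}$$

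The function $e$ is continuously differentiable, with
$$\partial_pe=\min\{\psi'(p)-t,\,-\kappa\}<0,\qquad \partial_te=-\min\{p,\lambda(t)\}<0 .$$
By (6), $e(0,p)>0$, while $e(1,p)=\psi(p)-p<0$. Hence $e(\cdot,p)$ has a unique zero $\tau(p)\in(0,1)$. By the implicit function theorem, $\tau$ is continuously differentiable with $\tau'<0$ on $[a,c]$.

*Part II: Choice of weights.* Let $w$ be a bounded, positive, piecewise continuous function on $[0,1]$ whose restriction to $J=[\tau(c),\tau(a)]$ is continuous. Define
$$V(p)=\int_0^1\min\{tp,\ \psi(p)-k(t,p)\}\,w(t)\,dt=p\int_0^1t\,w(t)\,dt+\int_{\tau(p)}^1e(t,p)\,w(t)\,dt .$$
Since $e(\tau(p),p)=0$,
$$V'(p)=\int_0^1t\,w(t)\,dt+\int_{\tau(p)}^1\min\{\psi'(p)-t,-\kappa\}\,w(t)\,dt .$$

The last integrand is Lipschitz in $p$, and it is differentiable in $p$ unless $t=\psi'(p)+\kappa$. So, for $p\in(a,c)$,
$$V''(p)=\psi''(p)\int_{\sigma(p)}^1w(t)\,dt-\gamma(p)\,w(\tau(p)),$$
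where
$$\sigma(p)=\max\{\tau(p),\psi'(p)+\kappa\}<1,\qquad \gamma(p)=\tau'(p)\,\partial_pe(\tau(p),p)>0 .$$

On $J$, put $q=(\psi''/\gamma)\circ\tau^{-1}$ and $\rho=\sigma\circ\tau^{-1}$. Both are continuous, $q>0$, and $t\le\rho(t)<1$. Set $w=1$ on $(\tau(a),1]$. Then $V''=0$ on $(a,c)$ if $w=w_0+\mathcal Tw$ on $J$, where
$$w_0(t)=q(t)\big(1-\max\{\rho(t),\tau(a)\}\big),\qquad (\mathcal Tw)(t)=q(t)\int_{\min\{\rho(t),\tau(a)\}}^{\tau(a)}w(z)\,dz .$$

The operator $\mathcal T$ preserves continuity and nonnegativity. Since $\rho(t)\ge t$, the norm of $\mathcal T^n$ is at most $(\max q)^n/n!$. Therefore $w=\sum_{n\ge0}\mathcal T^nw_0$ is a continuous solution, and $w\ge w_0>0$.

Finally, set $w=A_1$ on $[0,\tau(c))$, for a constant $A_1$. Then
$$V(p)=\alpha_0+\big(\alpha_1+A_1\tau(c)^2/2\big)p,$$
where $\alpha_0$ and $\alpha_1$ do not depend on $A_1$. For large enough $b>0$, we can thus choose $A_0,A_1>0$ such that
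$$A_0\eta+V(p)=b\,(p+\pi_\Delta)\qquad\text{for all }p\in[a,c]. \tag{7}$$

*Part III: The population.* Let $y(t)=\int_t^1w(z)\,dz$. This function is continuous and strictly decreasing, with $y(1)=0$. Put
$$r_0=\mathbb P(D=1|Z=0)-\int_0^1\lambda(z)\,dz\ \ge\ \overline\pi-c\ \ge\ \max\psi+3\eta .$$

Let $G_1$ be the distribution on $[0,y(0)]$ with $G_1(y(t))=1-t$. Let $R_1$ have an atom of mass $\eta$ at $-A_0$, an atom of mass $r_0-\eta$ at $0$, and its remaining mass on $(0,y(0)]$, with
$$R_1(y(t))=r_0+\int_t^1\lambda(z)\,dz .$$

The population has no defiers. Its compliers have share $\pi_\Delta$ and treated outcome distribution $G_1$. Its always takers have treated outcome measure $R_1$, and the remaining units are never takers. Every untreated outcome equals $\int y\,dG_1-b$.

The take-up rates are as prescribed, and the true complier effect is $\beta^{IV}=b>0$. For each $p\le c$, the only admissible $\nu_0$ is $pG_0$, so $u_0=0$.

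*Part IV: The frontier.* Fix $p\in[a,c]$ and $h$ with $|h-\psi(p)|\le\eta$. Then $2\eta\le h<\min\{p,r_0\}$. We evaluate (4) for $d=1$.

For $y<-A_0$ we have $u^*(y)=0$, and for $-A_0\le y<0$ we have $u^*(y)=\eta$.

For $y=y(t)$, the points $x<0$ contribute no more to $k_y$ than $x=0$. As $\lambda$ is nondecreasing,
$$k_{y(t)}(p)=\max_{t\le t'\le1}\int_t^{t'}(p-\lambda(z))\,dz=k(t,p).$$
Furthermore, $R_1(y(t))-pG_1(y(t))\ge r_0-k(t,p)>h-k(t,p)$. Hence
$$u^*(y(t))=\min\{tp,\ h-k(t,p)\}.$$

By (6), $u^*$ is nonnegative. It vanishes from $y(0)$ onwards, and it equals $h$ at $y(1)$. By Lemmas 1 and 2, it belongs to a compatible DGP whose heterogeneity $\delta$ satisfies $H(p,\delta)=h$. This DGP maximizes the left side of (3) among those with share $p$ and heterogeneity at most $\delta$. The maximum is
$$W(p,h)=A_0\eta+\int_0^1\min\{tp,\ h-k(t,p)\}\,w(t)\,dt .$$

By (7), $W(p,\psi(p))=b(p+\pi_\Delta)$. On the range of $h$ considered, $W$ is strictly increasing in $h$, because $h-k(t,p)<tp$ for $t$ near 1. So (3) can hold if and only if $h>\psi(p)$. Smaller values of $h$ only shrink the set of DGPs.

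Therefore $\Psi(p)=\psi(p)$, the frontier is proper, and the claim about robustness follows. An increasing affine transformation maps the outcomes into $[0,1]$ without changing KS distances or the sign of any effect. ∎

**A.5. Proof of Corollary 1.** Statement 3 implies statement 2. Statement 2 implies statement 1 by Theorem 1, since limits of convex functions are convex.

Now assume statement 1. The Bernstein polynomials of the convex function $H(p,f(p))$ on $[a,c]$ are positive and convex, and they converge to it uniformly. Adding $p^2/n$ to the $n$th polynomial makes its second derivative positive. A small positive multiple of the result satisfies Assumption 2, so Theorem 2 gives statement 3. ∎

**A.6. Proof of Corollary 2.** Choose a smooth function $\zeta\ge0$ that vanishes exactly on $K$. Put $\psi_\varepsilon(p)=H(p,\delta_0-\varepsilon\zeta(p))$.

The function $\psi_0$ is positive, with $\psi_0''>0$, $\psi_0(p)<p$ and $\psi_0'(c)=\delta_0(2c+\pi_\Delta)/\pi_\Delta<1$. Also $c+\max\psi_0<2c\le\overline\pi$. Thus $\psi_\varepsilon$ satisfies Assumption 2 for all small $\varepsilon>0$.

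The associated constant $\eta$ has a positive limit as $\varepsilon\to0$, so $\|\psi_\varepsilon-\psi_0\|\le\eta$ for small $\varepsilon$. By Theorem 2, each pair $(p,\delta_0)$ then lies in the sensitivity region, and it is robust if and only if $\zeta(p)=0$. ∎

**A.7. Proof of Theorem 3.**

*Part I: The curve.* Fix $s$ with $1<s<\min\{S,2\}$ and a point $p_0\in(0,\overline\pi)$. Put $x_6=70/(s-1)$ and $\varepsilon=(s-1)/100$. For small $\ell>0$, define a convex polygon by
$$\psi_0(p_0+\ell x)=\ell\big(1+\max\{-6x-30,\ -3x,\ 0,\ s(x-10)\}\big),\qquad -12\le x\le x_6+1 .$$
Let $[a,c]$ be its domain. We use six points $p_j=p_0+\ell x_j$:

| $j$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $x_j$ | $-11$ | $-9$ | $-1$ | $10$ | $11$ | $x_6$ |
| $\psi_0(p_j)/\ell$ | $37$ | $28$ | $4$ | $1$ | $1+s$ | $1+s(x_6-10)$ |
| $\psi_0'(p_j)$ | $-6$ | $-3$ | $-3$ | not used | $s$ | $s$ |

Write $p\succ p'$ if $\psi(p)-\psi(p')>|p-p'|$. For $\psi=\psi_0$ and small $\ell$, the table gives
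$$p_6\succ p_1\succ p_2\succ p_3,\qquad p_2\succ p_5,\qquad p_1(1-p_3/p_4)-\psi(p_4)>\psi(p_3). \tag{8}$$
The first relation reduces to $70>47+10s$, and the last to $11p_1/p_4>5$. For small $\ell$, the function $\psi_0$ also satisfies the level condition.

Let $\psi$ be the $n$th Bernstein polynomial of $\psi_0$ plus $p^2/n$. Then $\psi>0$ and $\psi''>0$. For large $n$, the level condition and (8) continue to hold, and $\psi'(c)\le s+2c/n<S$. Derivatives of convergent convex functions converge wherever the limit is differentiable. So we may also assume $|\psi'(p_j)-\psi_0'(p_j)|\le\varepsilon$ for $j\ne4$.

*Part II: Implications of attainability.* Suppose that some data without evidence of defiers have a proper frontier with $\Psi=\psi$ on $[a,c]$. Apply Lemma 2 to $Y_1$ and to $-Y_0$. For $h$ near or above $\psi(p)$, the largest value of the left side of (3) subject to $\max_d\|u_d\|\le h$ is
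$$W(p,h)=\int\min\{n_i(p),\ h-k_i(p)\}\,di,\qquad n_i(p)=\min\{\theta_ip,\ r_i-(1-\theta_i)p\}.$$
Here $i=(d,y)$ ranges over two bounded intervals with Lebesgue measure, $\theta_i=1-G(y)\in[0,1]$, and $r_i=R(y)$. Each $k_i$ is nonnegative and convex, with slopes in $[0,1-\theta_i]$.

Since the frontier is proper and $W$ is continuous in $h$, we have $W(p,\psi(p))=b(p+\pi_\Delta)$. For $h>\psi(p)$, the value $W(p,h)$ is strictly larger.

Put $v_i=\min\{n_i,\psi-k_i\}$. By Lemma 2, $v_i\ge-\psi$. From now on, primes denote right derivatives. The $v_i$ are uniformly Lipschitz, so
$$\int v_i'(p)\,di=b\qquad\text{for all }p\in[a,c). \tag{9}$$

Call $i$ *active* at $p$ if $v_i$ and $\psi-k_i$ have the same value and the same right derivative at $p$. If $i$ is inactive, then $v_i$ has the value and right derivative of $n_i$.

Activity at $p$ follows from $\psi(p)<n_i(p)+k_i(p)$, and it implies the weak form of this inequality. The function $n_i+k_i$ is 1-Lipschitz. Hence, if $i$ is active at $p$ and $p\succ p'$, then $i$ is active at $p'$.

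The indices active at $p_1$ have positive measure. Otherwise $W(p_1,h)$ would be constant for $h\ge\psi(p_1)$.

*Part III: The contradiction.* Dropping the index $i$, define
$$T_1=v'(p_2)-v'(p_1),\qquad T_2=v'(p_2)-v'(p_3),\qquad T_3=v'(p_5)-v'(p_6),$$
$$\Lambda=T_1+T_2+\frac{6}{s-1}\,T_3 .$$
By (9), $\int\Lambda\,di=0$.

We use the convexity of $k$, the concavity of $n$, and the bounds $0\le k'\le1-\theta$ and $\theta-1\le n'\le\theta$. They give the following lower bounds.

- If $i$ is active at $p_2$, and hence at $p_3$, then $T_2\ge-2\varepsilon$. If it is active at $p_3$ only, then $T_2\ge2-\varepsilon$. If it is active at neither, then $T_2\ge0$.
- If $i$ is active at $p_6$, and hence at $p_5$, then $T_3\ge-2\varepsilon$. If it is active at $p_5$ only, then $T_3\ge s-1-\varepsilon$. If it is active at neither, then $T_3\ge0$.

There are three cases.

*Case 1: $i$ is active at $p_1$.* Then it is active at $p_2$, so $T_1\ge3-2\varepsilon-1$. Thus $\Lambda\ge2-4\varepsilon-0.12>1$.

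*Case 2: $i$ is active at $p_2$ but not at $p_1$.* Then $T_1\ge-4-\varepsilon$. By (8), $i$ is active at $p_5$ but not at $p_6$. Thus $\Lambda\ge-4-3\varepsilon+5.94>1$.

*Case 3: $i$ is inactive at $p_2$.* Then it is inactive at $p_1$ and $p_6$. So $T_2\ge0$, $T_3\ge0$, and $T_1=n'(p_2)-n'(p_1)\in\{0,-1\}$. If $T_1=0$, then $\Lambda\ge0$.

If $T_1=-1$, then $p_1<r\le p_2$, and $n(p)=r-(1-\theta)p$ for $p\ge p_2$. Using $n(p_4)\ge v(p_4)\ge-\psi(p_4)$ and (8), we get
$$n(p_3)=r\Big(1-\frac{p_3}{p_4}\Big)+\frac{p_3}{p_4}\,n(p_4)\ge p_1\Big(1-\frac{p_3}{p_4}\Big)-\psi(p_4)>\psi(p_3).$$
As $k\ge0$, the index $i$ is active at $p_3$. Hence $T_2\ge2-\varepsilon$, and again $\Lambda\ge0$.

So $\Lambda\ge0$ everywhere, and $\Lambda>1$ on a set of positive measure. This contradicts $\int\Lambda\,di=0$. ∎

**A.8. Proof of Proposition 1.** For part 1, apply Lemma 1 in each cell. The cell shares and the cell defier measures range over a convex set, and the overall $p$ and $\nu_d$ are linear in them. Let $\pi_\Delta$ and $\pi_\Delta G_d$ be the averages of their cell counterparts. Then (5) holds for the marginal distributions, and the proof of Theorem 1(1) applies unchanged.

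For part 2, we use the NP-complete problem PARTITION (Karp, 1972). Given positive integers $n_1,\dots,n_m$ with even sum $N$, it asks whether some subset sums to $N/2$.

Let $\mathbb P(X=j)=n_j/N$. In every cell, let all untreated outcomes be 0 and let $\pi_\Delta=1/4$. Let $R_1$ be a point mass of size $1/4$ at 0, and let $G_1$ be a unit mass at 1.

The share $p_j$ of defiers in cell $j$ lies in $[0,1/4]$. Defiers have $Y_1=0$, and compliers have $Y_1=1$ with probability $1/(1+4p_j)$. The restriction on heterogeneity therefore holds if and only if $p_j\in\{0,1/4\}$ for all $j$.

Let $M$ be the sum of the $n_j$ over the cells with $p_j=1/4$. The overall share of defiers is $M/(4N)$, and $\Delta_{CO}=N/(N+M)$. The bound on the share means $M\le N/2$. With $\mu=2N/(3N-2)$, the conclusion fails if and only if $M>N/2-1$. It thus holds in all permitted DGPs exactly when no partition exists. ∎
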